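# A Short Proof of Convergence for Flatness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-Aware Minimization for Domain Generalization (FAD) is an optimizer that combines four gradient observations in each round. Its convergence theorem, due to Zhang et al., asserts a rate of $O(\log T/\sqrt T)$ for the update direction. The original proof first bounds the gradients and then transfers that bound to the direction. We bound the direction directly, with one use of the mean value theorem and one summation by parts. The argument needs no auxiliary lemma and no restriction on the initial learning rate, and it gives the sharp rate $O(1/\sqrt T)$. The theorem is false as printed, because its statement omits three conventions used in its proof. We prove it with these conventions and show by counterexamples that none can be dropped.

## 1. Introduction

Many optimizers for neural networks try to improve generalization by steering training toward flat regions of the loss. Sharpness-Aware Minimization (SAM) [5] penalizes the largest increase of the loss near the current point, and Gradient Norm Aware Minimization (GAM) [12] penalizes the largest gradient norm there. Zhang et al. [11] combine the two penalties in FAD, approximating their gradients by finite differences.

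The convergence theorem for FAD [11, Theorem 3.2] concerns a smooth, bounded training loss $L$ with bounded, unbiased gradient observations. When the learning rate and the perturbation radius decay like $1/\sqrt t$, the update direction $\Delta_t$ is stated to satisfy

$$
\sum_{t=1}^T \mathbb E\|\Delta_t\|^2\le \frac{C_1+C_2\log T}{\sqrt T}. \tag{1}
$$

This cannot hold literally: the left side is nondecreasing in $T$, while the right side tends to zero. The proof in [11, Appendix A.4] shows what is intended.

1. **The sum is an average.** The telescoping step there bounds the sum divided by $T$ by the right side of (1).
2. **The direction is measured without its sampling noise.** Inside the squared norms, that proof replaces observed gradients by exact ones.
3. **Unbiasedness also holds at the perturbed points.** That proof uses this property, although the perturbed points are random.

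In this paper, we give a short proof of the theorem in this form, with $C_2=0$. The idea is to linearize the loss using the *mean update direction* in place of the gradient. This vector is within $O(1/\sqrt t)$ of the gradient along the whole step, and the expectation of its inner product with $\Delta_t$ is exactly the quantity to be bounded.

Our contributions are the following.

- We prove the convergence theorem in one stage and remove its logarithmic factor (Theorem 3.1). The proof also covers a smooth mini-batch loss shared by the four observations.
- We deduce the same rate for the other noise-free readings of (1), including the gradient itself. For the noisy direction, we identify the missing variance term (Corollary 3.2).
- We show that the three conventions are needed and that the rate cannot be improved (Proposition 4.1).

## 2. Related Works

### 2.1. Convergence of flatness-aware optimizers

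Bounds of order $\log T/\sqrt T$ under the same schedules appear for GSAM [13, Theorem 5.1] and GAM [12, Theorem 4.4]. Both are stated for averages of noise-free quantities, which supports the reading of (1) above. The same rate appears in [8] and, more recently, in [9, Proposition 7]. Andriushchenko and Flammarion [3] analyze SAM with both independent and shared batches, using a stronger smoothness assumption for shared batches. Our two observation models follow their distinction.

### 2.2. Inexact gradients and decaying learning rates

The standard analysis of nonconvex stochastic gradient descent (SGD) telescopes a quadratic descent inequality [6]. Ajalloeian and Stich [2, Lemma 2] extend this inequality to biased observations. Khanh et al. [7] treat SAM and its variants as inexact gradient methods, and Adly and Le [1, Lemma 1] give a short deterministic estimate of this kind. We take the same view of FAD. Using an approximate gradient as the slope of a linear model is also familiar from the inexact oracles of Devolder et al. [4].

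Our summation step is the one Zinkevich [14] uses for online gradient descent, with a bounded loss in place of a bounded squared distance. Wang et al. [10, Theorem 3.5] already use boundedness of the loss to remove the logarithm for unbiased SGD, with a weighted average. We claim none of these tools as new. Our contribution is the direct argument for the update direction, together with the corrected statement and the examples.

## 3. Method

**Notations.** We write $L:\mathbb R^d\to\mathbb R$ for the empirical training loss, denoted $\hat{\mathcal E}_{\rm tr}$ in [11]. Norms are Euclidean. Rounds are numbered from $t=1$, and $\mathbb E_t$ is expectation conditional on the history before round $t$, which determines the iterate $\theta_t$. The trade-off coefficients are $\alpha\in[0,1]$ and $\beta\ge0$. For a fixed $\xi>0$, put $N(v)=v/(\|v\|+\xi)$, so that $\|N(v)\|\le1$.

### 3.1. Algorithm Details

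In round $t$, FAD obtains an observation $g_{t,i}$ of $\nabla L$ at each of four successive points:

$$
\begin{aligned}
\tilde\theta_{t,0}&=\theta_t, &
\tilde\theta_{t,1}&=\tilde\theta_{t,0}+\rho_tN(g_{t,0}),\\
\tilde\theta_{t,2}&=\theta_t+\rho_tN(g_{t,1}-g_{t,0}),\qquad &
\tilde\theta_{t,3}&=\tilde\theta_{t,2}+\rho_tN(g_{t,2}).
\end{aligned}
$$

It forms $h_{t,0}=g_{t,1}-g_{t,0}$ and $h_{t,1}=g_{t,3}-g_{t,2}$, and updates

$$
\Delta_t=g_{t,0}+\beta\bigl(\alpha h_{t,0}+(1-\alpha)h_{t,1}\bigr),
\qquad
\theta_{t+1}=\theta_t-\eta_t\Delta_t. \tag{2}
$$

We call $\bar\Delta_t=\mathbb E_t\Delta_t$ the *mean update direction*. With exact gradients, $\bar\Delta_t=\Delta_t$.

### 3.2. Convergence Analysis

The loss is called $\gamma$-Lipschitz smooth if $\nabla L$ is $\gamma$-Lipschitz. We next specify the observations.

**Definition 3.1 (admissible observations).** The observations are *admissible* if, in every round, $\|g_{t,i}\|\le G$ for all $i$, $\mathbb E_tg_{t,0}=\nabla L(\theta_t)$, and at least one of the following holds.

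- **(U)** $\mathbb E_th_{t,j}=\mathbb E_t\bigl[\nabla L(\tilde\theta_{t,2j+1})-\nabla L(\tilde\theta_{t,2j})\bigr]$ for $j=0,1$.
- **(S)** $g_{t,i}=f_t(\tilde\theta_{t,i})$ for all $i$, where $f_t$ is a random $\gamma$-Lipschitz map.

Condition (U) consists of exactly the identities used in the proof in [11]. It holds with exact gradients, or when each observation uses a fresh unbiased batch. Condition (S) is an alternative that covers a single batch per round, provided the batch loss is $\gamma$-Lipschitz smooth.

**Theorem 3.1.** *Let $L$ be $\gamma$-Lipschitz smooth with $0\le L\le M$, and let the observations be admissible. Take $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$, with any $\eta_0,\rho_0>0$. Then for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\bar\Delta_t\|^2\le\frac{C}{\sqrt T}, \tag{3}
$$

*where $C=M/\eta_0+2B$, $B=\gamma K(\beta\rho_0+K\eta_0)$ and $K=(1+2\beta)G$.*

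The bound does not depend on how the noise is removed from $\Delta_t$.

**Corollary 3.2.** *Under the same assumptions, the following hold.*

*(a) Any random vectors $v_t$ with $\|v_t-\nabla L(\theta_t)\|\le\beta\gamma\rho_t$ satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|v_t\|^2\le\frac{2C+16\beta^2\gamma^2\rho_0^2}{\sqrt T}.
$$

*This applies to $\nabla L(\theta_t)$, to the direction (2) with each $g_{t,i}$ replaced by $\nabla L(\tilde\theta_{t,i})$, and to the full-batch FAD direction at $\theta_t$.*

*(b) With $V_T=\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t-\bar\Delta_t\|^2$, the noisy direction satisfies*

$$
V_T\le\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|^2\le V_T+\frac C{\sqrt T}.
$$

**Remark.** Part (a) includes the quantities estimated in the proofs of both Proposition A.1 and Theorem 3.2 of [11]. By part (b), the noisy direction attains the rate $O(\log T/\sqrt T)$ on average if and only if $V_T$ does. The loss in [11] is nonnegative. If one assumes only $|L|\le M$, the results apply to $L+M$, with $2M$ in place of $M$.

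All proofs are in Appendix A.

## 4. Examples

The printed hypotheses of [11] ask that $L$ be smooth and bounded, and that the observations $g_{t,i}=f_t(\tilde\theta_{t,i})$ come from random maps satisfying

$$
\mathbb Ef_t(\theta)=\nabla L(\theta),\qquad\|f_t(\theta)\|\le G\qquad\text{for each fixed }\theta. \tag{4}
$$

The next proposition tests the three conventions of Section 1 in turn.

**Proposition 4.1.** *Let $d=1$, $\theta_1=0$, $\alpha=\beta=\gamma=1$, $\eta_0=\rho_0=1/3$, $M=2$ and $G=3$. Each of the following occurs for a $\gamma$-Lipschitz smooth loss with $0\le L\le M$ and independent maps $f_t$ satisfying (4).*

*(a) For any prescribed $T$, the gradients are exact and $\sum_{t=1}^T|\Delta_t|^2\ge\sqrt T/4$.*

*(b) The observations are admissible and $|\Delta_t|=1$ for all $t$.*

*(c) We have $|\bar\Delta_t|=1$ and $L'(\theta_t)>1/2$ for all $t$.*

Part (a) shows that the factor $1/T$ is needed and that the order $1/\sqrt T$ in (3) is sharp for this class of losses. Part (b) shows that the noise must be removed or accounted for. Part (c) shows that (4) alone controls neither the mean direction nor the gradient, so some condition such as (U) or (S) is needed.

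## 5. Discussions

The proof in [11] first establishes a separate proposition about the gradients. It expands the descent inequality, estimates a cross term and a quadratic term, and sums a harmonic series. A second argument bounds the finite differences and returns to the update direction.

The shortest alternative we know from the literature applies the biased-SGD inequality of [2] to FAD. Proving that inequality takes the descent inequality, a bias–variance expansion and a completion of the square, and it requires a small learning rate. One must then treat the early rounds, sum, and again pass from the gradient to the direction.

Using $\bar\Delta_t$ as the slope avoids these intermediate steps. The desired square is already the expectation of the linear term, and one Cauchy–Schwarz inequality bounds the whole error.

The result has two limitations. First, like [11] and unlike [2], it assumes a bounded loss and bounded observations. Second, it concerns stationarity of the training loss only. The out-of-distribution bound in [11, Proposition 3.1] is a separate statement that we neither use nor reprove.

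## A. Omitted proofs

### A.1. Proof of Theorem 3.1

Each $h_{t,j}$ compares two points at distance at most $\rho_t$, so either (U) or (S) gives $\|\mathbb E_th_{t,j}\|\le\gamma\rho_t$. Hence, by (2),

$$
\|\Delta_t\|\le K,\qquad\|\bar\Delta_t-\nabla L(\theta_t)\|\le\beta\gamma\rho_t. \tag{5}
$$

By the mean value theorem, $L(\theta_t)-L(\theta_{t+1})=\eta_t\langle\nabla L(z),\Delta_t\rangle$ for some $z$ with $\|z-\theta_t\|\le K\eta_t$. By (5) and smoothness, $\|\bar\Delta_t-\nabla L(z)\|\le\gamma(\beta\rho_t+K\eta_t)$. Cauchy–Schwarz therefore gives

$$
\langle\bar\Delta_t,\Delta_t\rangle\le\frac{\sqrt t}{\eta_0}\bigl(L(\theta_t)-L(\theta_{t+1})\bigr)+\frac B{\sqrt t}. \tag{6}
$$

The left side has expectation $\mathbb E\|\bar\Delta_t\|^2$, since $\bar\Delta_t=\mathbb E_t\Delta_t$. The right sides for $t\le T$ sum to at most $C\sqrt T$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and

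$$
\sum_{t=1}^T\sqrt t\,\bigl(L(\theta_t)-L(\theta_{t+1})\bigr)
=\sum_{t=1}^T\bigl(\sqrt t-\sqrt{t-1}\bigr)L(\theta_t)-\sqrt T\,L(\theta_{T+1})
\le M\sqrt T .
$$

Dividing by $T$ gives (3). ∎

### A.2. Proof of Corollary 3.2

(a) By (5), $\|v_t-\bar\Delta_t\|\le2\beta\gamma\rho_t$, so

$$
\|v_t\|^2\le2\|\bar\Delta_t\|^2+8\beta^2\gamma^2\rho_0^2/t .
$$

Take expectations and average, using (3) and $\sum_{t\le T}1/t\le2\sqrt T$. The gradient trivially qualifies as $v_t$. Each of the other two listed vectors equals $\nabla L(\theta_t)$ plus $\beta$ times a convex combination of two differences of exact gradients, each of norm at most $\gamma\rho_t$.

(b) Average the identity $\mathbb E\|\Delta_t\|^2=\mathbb E\|\bar\Delta_t\|^2+\mathbb E\|\Delta_t-\bar\Delta_t\|^2$ and use (3). ∎

### A.3. Proof of Proposition 4.1

Since $\alpha=\beta=1$, we have $\Delta_t=f_t(\tilde\theta_{t,1})$. Let $s_1,s_2,\dots$ be independent uniform signs.

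(a) Put $\varepsilon=T^{-1/4}$, $L(\theta)=1+\sin(\varepsilon\theta)$ and $f_t=L'$. Then $|\Delta_t|\le\varepsilon$, so for $t\le T$,

$$
|\varepsilon\tilde\theta_{t,1}|\le\varepsilon\left(\tfrac23\varepsilon\sqrt T+\tfrac13\right)\le1 .
$$

Thus $\Delta_t\ge\varepsilon\cos1>\varepsilon/2$, and the sum of squares is at least $T\varepsilon^2/4=\sqrt T/4$.

(b) Take $L\equiv1$ and $f_t\equiv s_t$. The observations have conditional mean zero, both (U) and (S) hold, and $\Delta_t=s_t$.

(c) Define a deterministic sequence by $x_1=0$ and $x_{t+1}=x_t-(-1)^t\eta_t$. Its increments alternate in sign and decrease in size, so $0\le x_t\le1/3$. Take $L(\theta)=1+\sin\theta$ and $f_t(\theta)=\cos\theta+s_t\varphi_t(\theta)$, where

$$
\varphi_t(x_t)=2,\qquad
\varphi_t(\theta)=\operatorname{sign}(\theta-x_t)\bigl((-1)^t-\cos\theta\bigr)\quad\text{for }\theta\ne x_t .
$$

Since $\varphi_t$ is deterministic and $|\varphi_t|\le2$, condition (4) holds.

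Suppose $\theta_t=x_t$. Then $g_{t,0}=\cos x_t+2s_t$ has sign $s_t$, and so does $\tilde\theta_{t,1}-x_t$. Therefore

$$
\Delta_t=\cos\tilde\theta_{t,1}+s_t^2\bigl((-1)^t-\cos\tilde\theta_{t,1}\bigr)=(-1)^t,
$$

and $\theta_{t+1}=x_{t+1}$. By induction, $\bar\Delta_t=(-1)^t$ and $L'(\theta_t)=\cos x_t>1/2$ for all $t$. ∎
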